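\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\conv}{conv}

\title[The optimal anisotropy for the disk]{The square is the optimal anisotropy for the Cheeger constant of the disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given an open set $\Omega$ in $\R^N$, we study the Wulff shapes $K$ for which the anisotropic Cheeger constant $h_K(\Omega)$ is least, the volume of the polar body of $K$ being prescribed. When $\Omega$ is a disk, we prove that the squares centered at the origin are the only minimizers, as conjectured by Parini and Saracco. The result holds among all convex bodies, not only the centrally symmetric ones, and it comes with a stability estimate whose exponent is sharp. We also prove that minimizers exist in every dimension and for every open set of finite measure, both for the Cheeger constant and for the first eigenvalue of the anisotropic $p$-Laplacian.
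\end{abstract}

\maketitle

\section{Introduction}

Given an open set $\Omega$ in $\R^N$, $N\ge2$, the \emph{Cheeger problem}~\cite{Che70} asks for the least ratio between perimeter and volume among the subsets of $\Omega$. We are concerned with the way this ratio depends on the norm used to measure the perimeter.

Let $\CC_N$ be the class of compact convex sets in $\R^N$ having the origin as an interior point, and let $\K_N$ be the subclass of those with $K=-K$. For $K\in\CC_N$, the support function and the polar body are
\[
\Phi_K^\circ(x):=\max\{x\cdot y : y\in K\},\qquad K^\circ:=\{x\in\R^N:\Phi_K^\circ(x)\le1\}.
\]
The anisotropic perimeter with \emph{Wulff shape} $K$ of a set $E$ of finite perimeter is
\[
\per_K(E):=\int_{\partial^*E}\Phi_K^\circ(\nu_E)\de\calH^{N-1},
\]
where $\nu_E$ is the outer normal, and the \emph{$K$-Cheeger constant} of $\Omega$ is
\[
h_K(\Omega):=\inf\left\{\frac{\per_K(E)}{|E|} : E\subset\Omega,\ |E|>0\right\}.
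\]
In~\cite{PS23}, Parini and Saracco proposed to fix $\Omega$ and to minimize the scale invariant functional
\[
\J_\Omega[K]:=h_K(\Omega)\,|K^\circ|^{\frac1N}.
\]
They proved that a minimizer exists in $\K_2$ when $\Omega$ is planar, bounded and convex. For the unit disk $B$, they showed that the square $Q:=[-1,1]^2$ does better than the disk and than every other centrally symmetric regular polygon. Its energy is
\begin{equation}\label{eq:J}
J:=\frac{\sqrt2}{\bar x}\approx3.5008,\qquad\text{where}\qquad \arcsin\bar x+\bar x\sqrt{1-\bar x^2}=\frac\pi4 .
\end{equation}
They conjectured that the square minimizes $\J_B$ in the whole of $\K_2$. They also asked whether minimizers exist in higher dimension, and suggested the analogous problem for the $p$-Laplacian. To our knowledge, these questions have remained open. Optimization with respect to the anisotropy has since been studied for eigenvalues and torsion in~\cite{HM24,BH26}, but under a different constraint, which fixes the inradius of the unit ball instead of its volume.

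As observed in~\cite{PS23}, the difficulty comes from a competition: $\J_B[K]$ is the product of $h_K(B)|K|^{-1/2}$, which is least for the disk, and of $(|K||K^\circ|)^{1/2}$, which in $\K_2$ is greatest for the disk. Estimating the two factors separately only gives $\J_B[K]\ge2\sqrt{8/\pi}\approx3.19$. On the other hand, very different shapes have almost the same energy: the disk gives $2\sqrt\pi\approx3.545$, the regular hexagon about $3.513$, and the regular pentagon about $3.504$.

In the present paper we prove the conjecture in a stronger form, which is quantitative and requires no symmetry. For $K\in\CC_2$, set
\[
d(K):=\inf\{t\ge0 : Q'\subset K\subset(1+t)Q'\text{ for a square $Q'$ centered at }0\}.
\]
Our main result (Theorems~\ref{thm:square} and~\ref{thm:stability}) is that, for a universal constant $c>0$,
\begin{equation}\label{eq:main}
\J_B[K]\ \ge\ \J_B[Q]+c\,\min\{1,d(K)^2\}\qquad\text{for every }K\in\CC_2 ,
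\end{equation}
and that the exponent $2$ cannot be lowered. We also extend the existence theorem of~\cite{PS23} to all dimensions, to all open sets of finite measure, and to the first eigenvalue of the anisotropic $p$-Laplacian (Theorem~\ref{thm:existence}).

The proof of~\eqref{eq:main} starts by sliding vertices, as in Mahler's work~\cite{Mah39}. This replaces $K$ with a polygon for which the normalization $h_K(B)=1$ becomes a constraint on the side lengths alone. The main new tool is a sharp lower bound for the area of the polar of a polygon, again in terms of the side lengths alone (Proposition~\ref{prop:polar}). What remains is an inequality for a function of one variable. The only numerical input is the evaluation of a few elementary functions.

In Section~\ref{sec:prel} we collect the facts needed for the reduction to polygons. Section~\ref{sec:main} contains the main results. In Section~\ref{sec:ex} we treat ellipses, and we show that the Euclidean norm is not optimal for the ball in any dimension.

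\section{Preliminary results}\label{sec:prel}

From now on $B$ is the closed unit ball, which does not affect its Cheeger constants. Polygons are compact and convex, with non-empty interior. We write
\[
E\oplus F:=\{x+y: x\in E,\ y\in F\},\qquad E\ominus F:=\{y: y+F\subset E\}.
\]
We refer to~\cite{Sch14} for convex bodies and to~\cite{Mag12} for sets of finite perimeter. In particular, let $q(\theta)$ be the support function of a planar compact convex set $K$ in the direction $(\cos\theta,\sin\theta)$. Then $q''+q$ is the length measure of $\partial K$ as a function of the normal angle, and
\begin{equation}\label{eq:support}
\per(K)=\int_0^{2\pi}q\de\theta,\quad |K|=\frac12\int_0^{2\pi}(q^2-q'^2)\de\theta,\quad |K^\circ|=\frac12\int_0^{2\pi}\frac{\de\theta}{q^2},
\end{equation}
the last formula requiring $K\in\CC_2$. Conversely, a continuous $2\pi$-periodic function with $q''+q\ge0$ is a support function.

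\subsection{The anisotropic Cheeger problem}

The map $K\mapsto h_K(\Omega)$ is non-decreasing and $1$-homogeneous. It is invariant under translations of $K$, because $\nu_E$ has zero integral on $\partial^*E$. For symmetric $K$, the next lemma follows from the description of Cheeger sets by Kawohl and Novaga~\cite[Thm.~5.1]{KN08}, see also~\cite{KL06}. As we do not assume symmetry, we give a proof, using the classical method of inner parallel sets.

\begin{lem}\label{lem:cheeger}
If $K\in\CC_2$ and $h_K(B)\le1$, then $|B\ominus K|\ge|K|$.
\end{lem}

\begin{proof}
Since $B\ominus\rho K$ decreases to $B\ominus K$ as $\rho\uparrow1$, we may assume $h_K(B)<1$. Then there is a set $F$, at positive distance from $\R^2\setminus B$, with $\per_K(F)<|F|$. By Jensen's inequality, a mollification $u$ of $\chi_F$ supported in $B$ satisfies $\int\Phi_K^\circ(-\nabla u)<\int u$. By the coarea formula and Sard's theorem, some smooth superlevel set of $u$ has $K$-perimeter smaller than its area, and so does one of its components. Fill the holes of this component and take the convex hull. The area does not decrease. The $K$-perimeter does not increase, since by sublinearity of $\Phi_K^\circ$ a segment is a shortest oriented path between its endpoints. Approximating from inside, we find a polygon $E\subset B$ with $\per_K(E)<|E|$.

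Let $E_t:=E\ominus tK$, and let $r$ be the largest $t$ with $E_t\neq\emptyset$. The set $E_t$ is obtained by moving each side of $E$, with normal $\nu$, inward at speed $\Phi_K^\circ(\nu)$. Hence $\frac{\mathrm d}{\mathrm dt}|E_t|=-\per_K(E_t)$ on $(0,r)$, and $|E_t|\to|E_r|=0$ as $t\uparrow r$. On convex bodies $\per_K$ is twice the mixed area with $K$, so it is monotone and Minkowski additive. From $E_t\oplus tK\subset E$ we get $\per_K(E_t)+2t|K|\le\per_K(E)<|E|$. Integrating,
\[
|E_t|\ge(1-t)|E|+t^2|K|\qquad\text{for }0\le t\le r.
\]
The right-hand side is positive on $[0,1]$. Thus $r>1$, and $|B\ominus K|\ge|E_1|\ge|K|$.
\end{proof}

\subsection{The volume of the polar body}

For a convex body $K\subset\R^N$, set
\[
S(K):=\min\{|(K-z)^\circ| : z\in\operatorname{int}K\}.
\]
This quantity is translation invariant, $(-N)$-homogeneous, and non-increasing with respect to inclusion. The Mahler volume $|K|S(K)$ is affinely invariant, and John's theorem gives
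\begin{equation}\label{eq:john}
|K|\,S(K)\ge N^{-N}|B|^2.
\end{equation}
We need the following theorem of Meyer and Reisner, whose symmetric case is due to Campi and Gronchi~\cite{CG06}.

\begin{thm}[{\cite[Thm.~1]{MR06}}]\label{thm:MR}
Let $M\subset\R^N$ be a bounded set, $\alpha\colon M\to\R$ a bounded function, and $e\in\R^N$. Let $K_t$ be the closed convex hull of $\{x+t\alpha(x)e: x\in M\}$. If $K_t$ has non-empty interior for all $t\in[t_-,t_+]$, then $t\mapsto1/S(K_t)$ is convex on $[t_-,t_+]$.
\end{thm}

We use it to run Mahler's sliding argument~\cite{Mah39} inside a container.

\begin{lem}\label{lem:slide}
Let $H$ be a planar convex body and $P_0\subset H$ a polygon. There is a polygon $P$, with all its vertices on $\partial H$, such that $|P|=|P_0|$ and $S(P)\le S(P_0)$.
\end{lem}

\begin{proof}
Suppose that a vertex $v$ of $P_0$ lies in $\operatorname{int}H$, and let $v_\pm$ be its neighbors. Let $P_t$ be the convex hull of $v_t:=v+t(v_+-v_-)$ and of the vertices of $P_0$ other than $v$. Let $(t_-,t_+)$ be the largest interval around $0$ on which $v_t\in\operatorname{int}H$ and both $v_\pm$ are vertices of $P_t$. This interval is bounded, and $|P_t|$ is constant on its closure. By Theorem~\ref{thm:MR}, $S(P_t)\le S(P_0)$ at one of the endpoints. At that endpoint, either $v_t\in\partial H$ or one of $v_\pm$ is no longer a vertex. In both cases, the number of vertices plus the number of vertices in $\operatorname{int}H$ has decreased. The claim follows after finitely many such steps.
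\end{proof}

\subsection{Intersections of unit disks}

Define the increasing bijection
\[
f\colon[0,1]\to[0,\tfrac\pi2],\qquad f(x):=\arcsin x+x\sqrt{1-x^2}.
\]
Then $f'(x)=2\sqrt{1-x^2}$ and $f(\bar x)=\pi/4$. The following formula rests on standard properties of intersections of congruent disks, for which see~\cite{BLNP07,AF25}.

\begin{lem}\label{lem:area}
Let $P$ be a polygon with sides of length $2x_1,\dots,2x_n$ and with $|B\ominus P|>0$. Assume that for each vertex $v$ there is $y\in B\ominus P$ with $|v+y|=1$. Then
\[
|B\ominus P|=|P|+\pi-\sum_{i=1}^nf(x_i).
\]
\end{lem}

\begin{proof}
Since $|B\ominus P|>0$, we have $x_i<1$. Let $\hat P$ be obtained by attaching externally to each side of $P$ the smaller circular segment of radius $1$ having that side as a chord. A unit circle meets a closed unit disk in the whole circle, or in a possibly empty arc shorter than $\pi$. Hence every unit disk containing $P$ contains $\hat P$, that is, $B\ominus P=B\ominus\hat P$.

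By assumption, each vertex $v$ lies on the boundary of such a disk, so $\hat P$ has a supporting line at $v$. The outer normal of this line separates the normals of the two arcs that meet at $v$. Thus, along the closed curve formed by the arcs, the normal turns monotonically and makes one full turn. Therefore $\hat P$ is convex, and its support function $q$ satisfies $0\le q''+q\le1$. It follows that $1-q$ is the support function of a compact convex set $M$ with $M\oplus\hat P=B$, and so $M=B\ominus\hat P$. By~\eqref{eq:support},
\[
|B\ominus P|=|M|=\pi-\per(\hat P)+|\hat P|.
\]
It remains to insert the values
\[
\per(\hat P)=2\sum_i\arcsin x_i,\qquad |\hat P|=|P|+\sum_i\Big(\arcsin x_i-x_i\sqrt{1-x_i^2}\Big).\qedhere
\]
\end{proof}

\section{Main results}\label{sec:main}

\subsection{A lower bound for the area of a polar polygon}

Set $\eta(0):=0$ and, for $t>0$,
\begin{equation}\label{eq:eta}
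\eta(t):=\max_{0\le\beta<\pi/2}\left(\frac{3\beta}2-\frac{\sin^2\beta\,\tan\beta}{2t^2}\right).
\end{equation}
With $T=\tan^2\beta$, the derivative of $\sin^2\beta\tan\beta$ with respect to $\beta$ is
\[
\xi(T):=\frac{T(3+T)}{1+T},
\]
which increases from $0$ to $+\infty$. So the maximum is attained at the unique $T$ with $\xi(T)=3t^2$, and for this $T$ one finds
\begin{equation}\label{eq:etaT}
\eta(t)=\frac32\left(\arctan\sqrt T-\frac{\sqrt T}{3+T}\right),\qquad \eta'(t)=\sqrt{\frac{27(1+T)}{(3+T)^3}}.
\end{equation}
The last expression decreases in $T$. Hence $\eta$ is continuous, increasing and concave on $[0,+\infty)$.

\begin{prop}\label{prop:polar}
Let $P\in\CC_2$ be a polygon with sides of length $2x_1,\dots,2x_n$. Then, for every $R>0$,
\begin{equation}\label{eq:polar}
|P^\circ|\ge R^2\Big(3\pi-2\sum_{i=1}^n\eta(Rx_i)\Big).
\end{equation}
\end{prop}

\begin{proof}
Replacing $P$ with $RP$, we may take $R=1$. The function
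\[
U(y):=1-\tfrac32\,y^{-1/2}+\tfrac12\,y^{-3/2}
\]
is decreasing on $(0,1]$ and increasing on $[1,+\infty)$.

\emph{Step 1.} We claim that, if $Y\colon[0,t]\to(0,+\infty)$ is Lipschitz and $Y'(\tau)\le-2\tau$ almost everywhere, then
\begin{equation}\label{eq:half}
\int_0^tU(Y(\tau))\de\tau\ge t-\eta(t).
\end{equation}
We may assume $t>0$. Let $\tau_0$ minimize $|Y-1|$ on $[0,t]$, and set $r:=(Y(\tau_0)+\tau_0^2)^{1/2}$. Since $Y$ is strictly decreasing, $Y(\tau_0)\ge1$ if $\tau_0>0$, and $Y(\tau_0)\le1$ if $\tau_0<t$. Since $Y(\tau)+\tau^2$ is non-increasing, we have $r>t$ and
\[
Y(\tau)\ge r^2-\tau^2\ge1\quad\text{for }\tau<\tau_0,\qquad Y(\tau)\le r^2-\tau^2\le1\quad\text{for }\tau>\tau_0.
\]
In both cases $U(Y(\tau))\ge U(r^2-\tau^2)$. Writing $t=r\sin\beta$ with $0<\beta<\pi/2$, we obtain
\[
\int_0^tU(Y)\de\tau\ge\int_0^tU(r^2-\tau^2)\de\tau=t-\frac{3\beta}2+\frac{\sin^2\beta\,\tan\beta}{2t^2}\ge t-\eta(t).
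\]

\emph{Step 2.} Let $q>0$ be the support function of $P$. We use the new variable
\[
s=s(\theta):=\int_0^\theta q,
\]
and we define $y(s):=q(\theta)^2$ and $\sigma(s):=s+q'(\theta)$, the prime denoting the derivative in $\theta$. Then $y$ is positive, Lipschitz, and periodic with period $\per(P)$, and
\begin{equation}\label{eq:y}
\frac{\mathrm dy}{\mathrm ds}=2q'(\theta)=2(\sigma(s)-s).
\end{equation}
Number the sides counterclockwise, with indices modulo $n$. The measure $q''+q$ consists of the masses $2x_i$, placed at the normal angles of the sides. Thus $\sigma$ is a non-decreasing step function, and its consecutive values $\sigma_i$, $i\in\mathbb Z$, satisfy $\sigma_i-\sigma_{i-1}=2x_i$. The interval $[\sigma_0,\sigma_n]$ is a period of $y$, so~\eqref{eq:support} gives
\begin{equation}\label{eq:total}
\int_{\sigma_0}^{\sigma_n}U(y(s))\de s=\int_0^{2\pi}\Big(q-\frac32+\frac1{2q^2}\Big)\de\theta=2\sum_ix_i-3\pi+|P^\circ|.
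\end{equation}

Fix $i$. The monotone function $\sigma$ takes no value in $(\sigma_{i-1},\sigma_i)$. Hence there are $t,t'\ge0$ with $t+t'=2x_i$ such that
\[
\sigma\le\sigma_{i-1}\ \text{ on }(\sigma_{i-1},\sigma_{i-1}+t),\qquad\sigma\ge\sigma_i\ \text{ on }(\sigma_i-t',\sigma_i).
\]
By~\eqref{eq:y}, Step 1 applies to $\tau\mapsto y(\sigma_{i-1}+\tau)$ on $[0,t]$ and to $\tau\mapsto y(\sigma_i-\tau)$ on $[0,t']$. By the concavity of $\eta$,
\[
\int_{\sigma_{i-1}}^{\sigma_i}U(y(s))\de s\ge2x_i-\eta(t)-\eta(t')\ge2x_i-2\eta(x_i).
\]
Summing over $i$ and comparing with~\eqref{eq:total} proves~\eqref{eq:polar}.
\end{proof}

\begin{rem}
For a regular $n$-gon centered at the origin, equality holds in~\eqref{eq:polar} when $3R^2x_i^2=\xi(\tan^2(\pi/n))$. Indeed, both sides then equal $n\sin^2(\pi/n)\tan(\pi/n)/x_i^2$.
\end{rem}

\subsection{An inequality in one variable}

We now fix the value of $R$ that gives equality for the square $\bar xQ$. Namely, we set
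\[
\kappa:=\frac{\bar x^2}2=\frac1{J^2},\qquad R:=\frac{J}{\sqrt3},\qquad\varphi(m):=\frac23\,\eta\big(Rf^{-1}(m)\big)\quad\text{for }0\le m\le\frac\pi2 .
\]
Applied to all the translates of a polygon $P$ with sides $2x_i\le2$, Proposition~\ref{prop:polar} gives
\begin{equation}\label{eq:polar2}
S(P)\ge J^2\Big(\pi-\sum_i\varphi(m_i)\Big),\qquad\text{where }m_i:=f(x_i).
\end{equation}
By~\eqref{eq:etaT}, if $x=\sqrt{\kappa\,\xi(T)}$ and $m=f(x)$, then
\begin{equation}\label{eq:phi}
\varphi(m)=\arctan\sqrt T-\frac{\sqrt T}{3+T},\qquad\varphi'(m)=\sqrt{\frac{1+T}{\kappa(3+T)^3(1-x^2)}}.
\end{equation}
The value $T=1$ corresponds to $x=\bar x$ and $m=\pi/4$, so that $4\varphi(\pi/4)=\pi-1$. We denote by $a$ and $b$ the values of $m$ corresponding to $T=1/16$ and $T=3/4$.

\begin{lem}\label{lem:1d}
Let $m_1,\dots,m_n\in(0,\pi/2]$ satisfy $\sum_im_i\le\pi$. Then
\[
D:=\pi-1-\sum_i\varphi(m_i)\ge0.
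\]
If $D<10^{-4}$, then exactly four of the $m_i$ exceed $a$ and, for a universal constant $C$,
\begin{equation}\label{eq:1dstab}
\Big(\pi-\sum_im_i\Big)+\sum_{m_i\le a}m_i+\sum_{m_i>a}\Big(m_i-\frac\pi4\Big)^2\le CD.
\end{equation}
\end{lem}

\begin{proof}
We first record some values. For $0\le x\le0.41$, the Taylor series of $f$ gives
\[
0\le2x-\frac{x^3}3-\frac{x^5}{20}-\frac{x^7}{56}-\frac{5x^9}{576}-f(x)\le\frac{7x^{11}}{1408(1-x^2)}<4\cdot10^{-7}.
\]
This yields $0.403972<\bar x<0.403974$ and, together with~\eqref{eq:phi}, Table~\ref{tab:values}.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$T$ & $x/\bar x$ & $m$ & $\varphi(m)$ & $\varphi'(m)$\\
\midrule
$1/16$ & $\sqrt{49/544}$ & $a\approx0.24189$ & $0.16335$ & \\
$3/4$ & $\sqrt{45/56}$ & $b\approx0.70810$ & $0.48278$ & $0.68416$\\
$1$ & $1$ & $\pi/4\approx0.78540$ & $0.53540$ & $0.67651$\\
\bottomrule
\end{tabular}
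\medskip
\caption{Values of $\varphi$. Each decimal entry has an error below $10^{-5}$.}\label{tab:values}
\end{table}

Since $\xi(6)<1/\kappa<\xi(11)$, the endpoint $m=\pi/2$ corresponds to some $T\in(6,11)$. As $\eta$ is increasing,
\[
\varphi(\pi/2)<\arctan\sqrt{11}-\frac{\sqrt{11}}{14}<1.05.
\]

Next, we determine the sign of $\varphi''$. Differentiating~\eqref{eq:phi},
\[
2\,\frac{\mathrm d}{\mathrm dT}\log\varphi'=\frac{\kappa(3+T)(3T^2+2T+3)-2T(1+T)}{(1+T)^2(3+T)(1-x^2)}.
\]
Since $0.08<\kappa<0.09$, the cubic in the numerator is negative at $T=-3,\frac34,1$ and positive at $T=0,\frac1{16},6$. Its three roots therefore lie in $(-3,0)$, $(\frac1{16},\frac34)$ and $(1,6)$. Hence there are points $\mu_1,\mu_2$, with
\[
a<\mu_1<b<\pi/4<\mu_2<\pi/2,
\]
such that $\varphi$ is convex on $[0,\mu_1]$ and on $[\mu_2,\pi/2]$, while $\varphi''<0$ on $(\mu_1,\mu_2)$.

Let $\Lambda_1(m)=\alpha_1m+e_1$ and $\Lambda_2(m)=\alpha_2m+e_2$ be the tangent lines to $\varphi$ at $\pi/4$ and at $b$, respectively. From Table~\ref{tab:values},
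\begin{gather*}
0<\alpha_1<\alpha_2,\qquad e_1>0.004,\qquad e_2<0,\qquad \alpha_2\pi+5e_2<2.1411,\\
\alpha_1a>0.1636>\varphi(a),\qquad\Lambda_2(a)>0.1637>\varphi(a),\\
\Lambda_j(\pi/2)>1.06>\varphi(\pi/2)\quad\text{for }j=1,2.
\end{gather*}
On $[\mu_1,\mu_2]$, the function $\Lambda_j-\varphi$ is positive except at the point of tangency, where it vanishes exactly to second order. On the two outer intervals it is concave, so its positivity on a subinterval can be checked at the endpoints. Using also $\varphi(0)=0$ and the convexity of $\varphi$ on $[0,a]$, we find $c>0$ such that
\begin{align}
\varphi(m)&\le(\alpha_1-c)\,m&&\text{on }[0,a],\label{eq:A}\\
\varphi(m)&\le\Lambda_1(m)-c\,(m-\pi/4)^2&&\text{on }[0,\pi/2],\label{eq:B}\\
\varphi(m)&\le\Lambda_2(m)&&\text{on }[a,\pi/2].\label{eq:C}
\end{align}

Let $k$ be the number of indices with $m_i>a$. If $k\ge5$, then~\eqref{eq:A} and~\eqref{eq:C} give
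\[
\sum_i\varphi(m_i)\le\alpha_2\sum_im_i+ke_2\le\alpha_2\pi+5e_2<2.1411,
\]
so that $D>10^{-4}$. If $k\le4$, we use~\eqref{eq:A}, \eqref{eq:B} and the identity $\alpha_1\pi+4e_1=4\varphi(\pi/4)=\pi-1$. They give
\[
D\ge(4-k)e_1+\alpha_1\Big(\pi-\sum_im_i\Big)+c\sum_{m_i\le a}m_i+c\sum_{m_i>a}\Big(m_i-\frac\pi4\Big)^2 .
\]
All the assertions follow.
\end{proof}

\subsection{Optimality of the square}

We can now prove the conjecture.

\begin{thm}\label{thm:square}
Let $B$ be the unit disk, and let $J$ be as in~\eqref{eq:J}. Then
\[
\min_{K\in\CC_2}\J_B[K]=\min_{K\in\K_2}\J_B[K]=\J_B[Q]=J.
\]
\end{thm}

\begin{proof}
Let $K\in\CC_2$. By scale invariance we may assume $h_K(B)=1$, so that $\J_B[K]^2=|K^\circ|$. Set
\[
L:=B\ominus K,\qquad H:=B\ominus L.
\]
By Lemma~\ref{lem:cheeger}, $|L|\ge|K|$. Moreover, $H$ is a convex body containing $K$.

Let $P_0\in\CC_2$ be a polygon contained in $K$. Let $P\subset H$ be the polygon provided by Lemma~\ref{lem:slide}, with sides $2x_i$, and let $m_i=f(x_i)$. From $P\subset H$ we get $L\subset B\ominus P$. Each vertex $v$ of $P$ lies on $\partial H$, so $\max_{y\in L}|v+y|=1$. Hence Lemma~\ref{lem:area} applies, and
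\begin{equation}\label{eq:chain}
|P|=|P_0|\le|K|\le|L|\le|B\ominus P|=|P|+\pi-\sum_im_i.
\end{equation}
In particular $\sum_im_i\le\pi$. By~\eqref{eq:polar2} and Lemma~\ref{lem:1d},
\begin{equation}\label{eq:deficit}
|P_0^\circ|\ge S(P_0)\ge S(P)\ge J^2(1+D)\ge J^2.
\end{equation}
Letting $P_0$ tend to $K$, we obtain $\J_B[K]\ge J$.

For the square we use the competitor found in~\cite{PS23}, namely
\begin{equation}\label{eq:E}
E:=B\cap\sqrt{1-\bar x^2}\,Q.
\end{equation}
Its $Q$-perimeter is $8\sqrt{1-\bar x^2}$. By~\eqref{eq:J}, its area is
\[
\pi-4\big(\arcsin\bar x-\bar x\sqrt{1-\bar x^2}\big)=8\bar x\sqrt{1-\bar x^2}.
\]
Thus $h_Q(B)\le1/\bar x$. Since $|Q^\circ|=2$, we get $\J_B[Q]\le J$.
\end{proof}

Keeping track of the deficits in this proof gives uniqueness and stability.

\begin{thm}\label{thm:stability}
There is a universal constant $c>0$ such that
\[
\J_B[K]\ge J+c\,\min\{1,d(K)^2\}\qquad\text{for every }K\in\CC_2.
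\]
In particular, the minimizers of $\J_B$ are exactly the squares centered at the origin. The exponent $2$ cannot be replaced by a smaller one, even in $\K_2$.
\end{thm}

\begin{proof}
We keep the notation of the previous proof, and we set $\bar Q:=\bar xQ$. All constants, including those implicit in $O(\cdot)$, are universal. It suffices to show that, for all small $\delta>0$, the conditions $h_K(B)=1$ and $|K^\circ|<J^2+\delta^2$ imply $d(K)=O(\delta)$.

Choose $P_0$ with $|P_0^\circ|<J^2+\delta^2$. By~\eqref{eq:deficit}, $S(P)<J^2+\delta^2$ and $D<\delta^2$. By~\eqref{eq:1dstab}, all the areas in~\eqref{eq:chain} differ by $O(\delta^2)$, and by~\eqref{eq:john} they are bounded away from zero. The sets $P$, $K$ and $L$ have diameter at most $2$. Hence each of them contains a disk of universal radius.

\emph{Step 1: $P$ is close to a square.} By~\eqref{eq:1dstab}, four sides of $P$ have length $2\bar x+O(\delta)$, and the others have total length $O(\delta^2)$. The four corresponding $m_i$ add up to $\pi+O(\delta^2)$. Expanding $f^{-1}$ at $\pi/4$, we see that the four long sides have total length $8\bar x+O(\delta^2)$. Let $Z$ be the quadrilateral spanned by their initial points, for the counterclockwise orientation. Its sides satisfy
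\[
\ell_j=2\bar x+O(\delta),\qquad\ell_1+\ell_2+\ell_3+\ell_4=8\bar x+O(\delta^2).
\]
The Hausdorff distance between $Z$ and $P$ is $O(\delta^2)$. So $Z$ contains a translate of $(1-C\delta^2)P$, and $S(Z)\le J^2+O(\delta^2)$.

Each diagonal of $Z$ has length bounded away from zero. By the estimate on the $\ell_j$, the other two vertices are within $O(\delta)$ of its perpendicular bisector. Hence the diagonals meet within $O(\delta)$ of their midpoints, and $Z$ is an affine image of
\[
Z_{\lambda,\mu}:=\conv\{(\lambda\pm1,0),(0,\mu\pm1)\},\qquad\text{with }\lambda,\mu=O(\delta).
\]
Near the origin, $|(Z_{\lambda,\mu}-z)^\circ|$ is a smooth function of $(\lambda,\mu,z)$, and by~\eqref{eq:support} its Hessian in $z$ is positive definite. By the implicit function theorem, $|Z_{\lambda,\mu}|S(Z_{\lambda,\mu})$ is smooth near $(0,0)$. It is even, and it equals $8$ at $(0,0)$. Therefore $|Z|S(Z)=8+O(\delta^2)$, and
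\[
|Z|\ge8J^{-2}-O(\delta^2)=4\bar x^2-O(\delta^2).
\]
On the other hand, if $\gamma_j$ is the angle between the sides $\ell_j$ and $\ell_{j+1}$, then
\[
4|Z|=\sum_{j=1}^4\ell_j\ell_{j+1}\sin\gamma_j,\qquad\sum_{j=1}^4\ell_j\ell_{j+1}=(\ell_1+\ell_3)(\ell_2+\ell_4)\le16\bar x^2+O(\delta^2).
\]
It follows that $\gamma_j=\pi/2+O(\delta)$. After a rotation, $P$ is thus within Hausdorff distance $O(\delta)$ of $z+\bar Q$, for some $z\in\R^2$. We set $K_0:=K-z$, and we rename $P-z$ and $L+z$ as $P$ and $L$. Then $L=B\ominus K_0\subset B\ominus P$.

\emph{Step 2: $K_0$ is close to $\bar Q$.} Suppose that a point of $B\ominus P$ is at distance $t$ from $L$. The cone joining it to a disk of universal radius in $L$ has area at least $ct^2$ outside $L$. Hence $L$ and $B\ominus P$ are at Hausdorff distance $O(\delta)$.

Let $v$ be a vertex of $\bar Q$, and let $u_\theta$ be the rotation of $v/|v|$ by the angle $\theta$. For every other vertex $v'$ we have $|u_0-v+v'|<(1-|v|)+|v'|=1$. So there is a universal $\theta_0\in(0,\pi/2)$ such that $u_\theta-v\in B\ominus\bar Q$ for $|\theta|\le\theta_0$. Since $\bar Q\subset\frac35B$, Step 1 gives, for $C$ large enough,
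\[
(1-C\delta)(u_\theta-v)\in B\ominus P\quad\text{for }|\theta|\le\theta_0,\qquad(1+C\delta)u_0-v\notin B\ominus P.
\]
Thus the points $u_\theta-v$ are within $O(\delta)$ of $L$, and there is $y\in\partial L$ with $y=u_0-v+O(\delta)$. As $y\in\partial L$, some point $v+w$ of $K_0$ satisfies $|v+w+y|=1$. Moreover $v+w+L\subset B$. Hence $|w+u_0|=1+O(\delta)$ and $|w+u_{\pm\theta_0}|\le1+O(\delta)$, that is,
\[
|w|^2+2w\cdot u_0=O(\delta),\qquad|w|^2+2w\cdot u_{\pm\theta_0}\le C\delta.
\]
Since $u_{\theta_0}+u_{-\theta_0}=2\cos\theta_0\,u_0$, we first obtain $(1-\cos\theta_0)|w|^2=O(\delta)$. Then $w\cdot u_0=O(\delta)$ and $w\cdot u_{\pm\theta_0}\le C\delta$, which force $w=O(\delta)$.

So $K_0$ has a point within $O(\delta)$ of each vertex of $\bar Q$, and $K_0\supset(1-C\delta)\bar Q$. A point of $K_0$ at distance $t$ beyond the line of a side of this square spans with that side a triangle of area at least $ct$. Since $|K_0|=|\bar Q|+O(\delta)$, we conclude that
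\begin{equation}\label{eq:sandwich}
(1-C\delta)\bar Q\subset K_0\subset(1+C\delta)\bar Q.
\end{equation}

\emph{Step 3: $z$ is small.} Consider
\[
F(\zeta):=|(K_0+\zeta)^\circ|=\frac12\int_{\mathbb S^1}\big(\Phi_{K_0}^\circ(\nu)+\zeta\cdot\nu\big)^{-2}\de\calH^1(\nu)
\]
on the convex set $-\operatorname{int}K_0$, which contains $0$ and $z$. The expression in parentheses lies in $(0,2]$, so the Hessian of $F$ is at least $\frac{3\pi}{16}$ times the identity. By~\eqref{eq:sandwich} and the symmetry of $\bar Q$, we have $\nabla F(0)=O(\delta)$. Since $h_{K_0}(B)=1$, Theorem~\ref{thm:square} gives $F(0)\ge J^2$. Therefore
\[
\delta^2>F(z)-F(0)\ge\frac{3\pi}{32}|z|^2-C\delta|z|,
\]
and $z=O(\delta)$. Together with~\eqref{eq:sandwich}, this proves $d(K)=O(\delta)$.

\emph{Step 4: sharpness.} For $t>0$, let $K_t:=[-e^t,e^t]\times[-e^{-t},e^{-t}]$. A square has the same width in any two orthogonal directions, so $d(K_t)\ge e^{2t}-1$. Testing with the set~\eqref{eq:E} gives $\J_B[K_t]\le J\cosh t=J+O(t^2)$ as $t\to0$.
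\end{proof}

\subsection{Existence in every dimension}

Set $\lambda_1^K(\Omega):=h_K(\Omega)$ and, for $1<p<+\infty$,
\[
\lambda_p^K(\Omega):=\inf\left\{\int_\Omega\Phi_K^\circ(-\nabla u)^p : u\in W_0^{1,p}(\Omega),\ u\ge0,\ \|u\|_p=1\right\}.
\]
For $K\in\K_N$ this is the usual first eigenvalue of the anisotropic $p$-Laplacian. The next proof follows the compactness scheme of~\cite{PS23}. The structure of planar Cheeger sets, used there to bound the diameters, is replaced by an estimate on translations.

\begin{thm}\label{thm:existence}
Let $N\ge2$, let $1\le p<+\infty$, and let $\Omega\subset\R^N$ be a non-empty open set of finite measure. Then $K\mapsto\lambda_p^K(\Omega)|K^\circ|^{p/N}$ attains its infimum in $\K_N$, and it attains its infimum in $\CC_N$.
\end{thm}

\begin{proof}
For $p>1$ and $u$ admissible, extended by zero, set $\mathcal E_K(u):=\|\Phi_K^\circ(-\nabla u)\|_p$. For $p=1$, we call admissible the functions $u=\chi_E/|E|$ with $E\subset\Omega$ of finite perimeter, and we set $\mathcal E_K(u):=\per_K(E)/|E|$. If $|K|=1$, then for all $v\in K$ and $t>0$
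\begin{equation}\label{eq:two}
\|u^p\|_{\frac N{N-1}}\le\frac pN\,\mathcal E_K(u),\qquad\big\|(u-u(\cdot+tv))_+\big\|_p\le t\,\mathcal E_K(u).
\end{equation}
For the first estimate, apply the Wulff inequality $\per_K(E)\ge N|K|^{1/N}|E|^{(N-1)/N}$, see~\cite[Chap.~20]{Mag12}, to the superlevel sets of $u^p$, and use the coarea formula and H\"older's inequality. For the second, integrate $-v\cdot\nabla u\le\Phi_K^\circ(-\nabla u)$ along segments, after mollification.

Let $\{K_n\}$ be a minimizing sequence in either class, with $|K_n|=1$. Since $1=\|u^p\|_1\le|\Omega|^{1/N}\|u^p\|_{N/(N-1)}$, the first estimate in~\eqref{eq:two} bounds $\lambda_p^{K_n}(\Omega)$ away from zero. Hence $|K_n^\circ|$ is bounded from above. By~\eqref{eq:john} it is also bounded away from zero. So there are $M>0$ and admissible functions $u_n$ with $\mathcal E_{K_n}(u_n)\le M$.

Let $v\in K_n$ and $w:=v/(2M)$. By~\eqref{eq:two}, the function $\min\{u_n,u_n(\cdot+w)\}$ has $L^p$ norm at least $1/2$. It vanishes outside $\Omega\cap(\Omega-w)$, so H\"older's inequality and~\eqref{eq:two} give
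\[
2^{-p}\le\frac{pM}N\,|\Omega\cap(\Omega-w)|^{\frac1N}.
\]
Since $|\Omega|<+\infty$, the right-hand side tends to $0$ as $|w|\to+\infty$. Thus all the $K_n$ lie in a fixed ball. The bodies $K_n^\circ$ then contain a fixed ball and have bounded volume, so they are uniformly bounded too. In other words, all the $K_n$ contain a fixed ball centered at the origin.

By Blaschke's selection theorem, a subsequence converges to a body $\hat K$ in the same class. For every $\varepsilon>0$ we eventually have $(1-\varepsilon)\hat K\subset K_n\subset(1+\varepsilon)\hat K$. Both $\lambda_p^K(\Omega)$ and $|K^\circ|$ are monotone and homogeneous in $K$, so they pass to the limit, and $\hat K$ is a minimizer.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{\texorpdfstring{$\Omega$}{Omega} is an ellipse}

For an invertible linear map $A$ one has $\per_{AK}(AE)=|\det A|\per_K(E)$. In the plane this gives
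\[
\J_{A\Omega}[AK]=|\det A|^{-\frac12}\J_\Omega[K].
\]
By Theorems~\ref{thm:square} and~\ref{thm:stability}, the minimum of $\J_\Omega$ in $\CC_2$ for the ellipse $\Omega=AB$ is $J\sqrt{\pi/|\Omega|}$. The minimizers are exactly the images under $A$ of the squares centered at the origin.

\subsection{\texorpdfstring{$\Omega$}{Omega} is a ball of any dimension}

For $N=2$, it is shown in~\cite{PS23} that $B$ does not minimize $\J_B$. We show that, for every $N\ge2$, it is not even a local minimizer in $\K_N$. In this subsection, constants depend only on $N$.

For small $\delta>0$, let $B_\delta:=B\cap\{|x_N|\le\cos\delta\}$. For $\nu\in\mathbb S^{N-1}$, let $\vartheta\in[0,\pi/2]$ be the angle between $\nu$ and the $x_N$-axis. Then
\[
\Phi_{B_\delta}^\circ(\nu)=1-g(\nu),\qquad g(\nu):=1-\cos\big((\delta-\vartheta)_+\big).
\]
The mean $\bar g$ of $g$ on the sphere is $O(\delta^{N+1})$, and the mean of $g^2$ is $O(\delta^{N+3})$. The ratio $|B_\delta^\circ|/|B|$ is the mean of $(1-g)^{-N}$. Hence
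\[
|B_\delta^\circ|^{\frac1N}=|B|^{\frac1N}\big(1+\bar g+O(\delta^{N+3})\big),\qquad\per_{B_\delta}(B)=N|B|(1-\bar g).
\]
We test $h_{B_\delta}(B)$ with $B_\varepsilon$, where $0<\varepsilon<\delta$. We have $|B\setminus B_\varepsilon|\le C\varepsilon^{N+1}$, and
\begin{align*}
\per_{B_\delta}(B)-\per_{B_\delta}(B_\varepsilon)&=\int_{\{\vartheta<\varepsilon\}}\big(\cos(\delta-\vartheta)-\cos\delta\cos\vartheta\big)\de\calH^{N-1}\\
&=\sin\delta\int_{\{\vartheta<\varepsilon\}}\sin\vartheta\de\calH^{N-1}\ge c\,\delta\,\varepsilon^N.
\end{align*}
Since $\J_B[B]=N|B|^{1/N}$, it follows that
\[
\frac{\J_B[B_\delta]}{\J_B[B]}\le1-c\,\delta\,\varepsilon^N+C\varepsilon^{N+1}+C\delta^{N+3}.
\]
Taking $\varepsilon$ to be a small fixed multiple of $\delta$, we find $\J_B[B_\delta]<\J_B[B]$ for all small $\delta$.

\section{Final remarks and open questions}

We have determined the optimal anisotropies for disks and ellipses, and we have shown that the minimization problem has a solution in every dimension. The following questions remain open.
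\begin{itemize}
\item Which bodies minimize $\J_B$ for $N\ge3$? They exist and they are not balls, but Lemma~\ref{lem:area} and Proposition~\ref{prop:polar} are specific to the plane.
\item For which $p>1$ does the square minimize $\lambda_p^K(B)|K^\circ|^{p/2}$ in $\K_2$?
\end{itemize}

\begin{rem}
Parini and Saracco also ask whether the regular $n$-gon minimizes $\J_B$ among $n$-gons. By Theorem~\ref{thm:square}, this is true for $n=4$, without any symmetry assumption. It is false for every $n\ge5$. Indeed, the regular $n$-gon has energy larger than $J$ by Theorem~\ref{thm:stability}, while $\J_B$ is continuous and the square is a limit of $n$-gons.
\end{rem}

\begin{rem}
For a planar convex body $E$, the infimum $G(E)$ of $\per_K(E)$ over all $K\in\CC_2$ with $|K^\circ|=\pi$ is Petty's geominimal surface area~\cite{Pet74}. Exchanging the two minimizations, Theorem~\ref{thm:square} gives $G(E)\ge J|E|/\sqrt\pi$ for every convex body $E\subset B$. Equality holds for the truncated disk~\eqref{eq:E}.
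\end{rem}

\end{document}
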